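# Finite-Memory Policy Synthesis for Switched Linear Systems with MDP Switching: An Exact Hierarchy of Linear Programs and the Sharp Memory Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time switched linear systems whose mode is the state of a finite Markov decision process (MDP). Policies observe past and present modes but not the continuous state, and must stabilize the system from every initial mode. We construct a family of linear programs, indexed by two accuracy parameters, such that a stabilizing policy exists if and only if one of the programs produces one. This holds both for mean-square stability and for stability with probability one, for arbitrary mode matrices and an arbitrary finite MDP. In fixed dimension $n$ and for bounded matrices, suppose that some policy achieves decay rate $\gamma$ under time-varying matrix perturbations of norm $\varepsilon$. Then the programs return a stabilizing policy with $\varepsilon^{-\lfloor n^2/4\rfloor}$ memory states, up to a factor polynomial in $1/\gamma$ and $\ln(1/\varepsilon)$, regardless of the MDP. We prove that the exponent $\lfloor n^2/4\rfloor$ in this bound cannot be lowered.

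**Index Terms:** switched systems, Markov decision processes, linear programming, finite-memory policies

## I. Introduction

In many networked and multi-agent systems, a supervisor can influence the next operating mode but cannot dictate it. Wu, Cubuktepe, Djeumou, Xu and Topcu [1], following [2], model this situation by a switched linear system whose mode evolves as an MDP. They call the model an MDP-JLS.

Their main result [1, Theorems 4 and 5] concerns stability with probability one under a memoryless policy in an ergodic unichain MDP. Each mode $s$ must have a Lyapunov function that contracts by a factor $1-\alpha_s<1$ in that mode and is at most $\mu_s$ times the function of any other mode. Stability then follows from
$$\sum_s\big(\overrightarrow{p_s}\ln\mu_s+p_s^\infty\ln(1-\alpha_s)\big)<0,\tag{1}$$
where $p_s^\infty$ is the frequency of mode $s$ and $\overrightarrow{p_s}$ is the frequency of jumps into it. Condition (1) turns synthesis into a linear program (LP). However, it is only sufficient, and it cannot be used if even one mode is unstable. The convex conditions for mean-square stability in [1] are also only sufficient.

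In this paper we obtain necessary and sufficient conditions that still lead to LPs. We attach the Lyapunov functions to the states of a finite automaton that reads the modes. The automaton tracks a rounded ellipsoid containing the continuous state, and it serves as the memory of the policy. Rounding and inflating the ellipsoid overestimates the growth of the system. The main step is to show that, along every mode sequence, this overestimate is essentially no larger than the growth caused by small independent noise.

**Related work.** For an uncontrolled Markov chain, exact stability tests are known. See [3] for mean-square stability, and [4] for a multi-step test of almost sure stability in continuous time. The closest result is that of Della Rossa and Jungers [5], who show that Lyapunov functions on lifts of a fixed, strongly connected stochastic graph give asymptotically exact bounds on the Lyapunov exponent. These lifts enumerate mode sequences of a given length and involve no choice of actions. Lyapunov functions indexed by the nodes of a graph are also used for arbitrary switching [6].

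That convergence forces exponential convergence is known for freely chosen switching sequences [7] and, under a boundedness assumption, for stationary Markov chains [8]. Lemma 3 is a controlled version of these facts.

On the design side, choosing a stabilizing i.i.d. switching law is NP-hard [9], and Lyapunov exponents cannot in general be approximated algorithmically [10]. Akian, Gaubert and Marchesini [11] study games of matrix products through their action on positive definite matrices. With Morris [12], they approximate the value by discretization when the matrices satisfy a strict positivity assumption with respect to a cone. We also discretize a cone, but we assume no positivity. Our noise estimate uses Herman's subharmonicity method [13] and the idea of joining blocks of a matrix product by random perturbations, as in [14].

**Contributions.**

- For any MDP-JLS, we give LP conditions that are necessary and sufficient for stabilizability by policies with memory, in both senses of stability (Theorems 3 and 4). The LP values converge to the optimal almost sure growth rate. For communicating MDPs, a variant recovers the optimal average cost of a stabilizing policy (Theorem 5).
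- We bound the LP size and the memory in terms of a stability margin. In fixed dimension the bounds are polynomial, and the memory does not depend on the MDP (Corollary 1).
- We show that the exponent in the memory bound is optimal, even with two actions and Schur stable modes (Theorem 6).

Our policies use memory, and we do not characterize when a memoryless stabilizing policy exists. Theorem 6 shows that every method limited to memoryless policies misses stabilizable systems.

Sections II and III give the definitions and the problems. Section IV constructs the automaton. Sections V and VI treat the two notions of stability, Section VII proves the lower bound, and Section VIII concludes.

## II. Preliminaries

*Notations:* $A'$ is the transpose of $A$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. We set $\ln0=-\infty$. The positive constants $C_n,c_n$ depend only on $n$ and may change between statements. Throughout,
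$$m=\lfloor n^2/4\rfloor,\qquad d=n(n+1)/2-1 .$$

### A. Systems and Policies

**Definition 1** ([1]). An MDP-JLS consists of an MDP $(S,\hat s,\Sigma,T)$ with $N$ modes and finitely many actions, together with matrices $A_i\in\mathbb R^{n\times n}$, $i\in S$. If action $\sigma$ is taken in mode $s_k=i$, then $s_{k+1}=j$ with probability $T(i,\sigma,j)$. The continuous state obeys $x(k+1)=A_{s_k}x(k)$.

We take every action to be available in every mode, since an unavailable action can be replaced by a copy of an available one. Let $L=\max\{1,\max_i\|A_i\|\}$.

**Definition 2.** A *policy* selects $\sigma_k$ from $s_0,\dots,s_k$ and private randomness. It has *$K$ memory states* if there is a variable $q_k$ with $K$ possible values such that $(\sigma_k,q_{k+1})$ is drawn from a distribution that depends only on $(s_k,q_k)$.

The policies of [1] are those with $K=1$.

### B. Stability and Margins

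For a sequence of matrices $\Delta=(\Delta_t)_{t\ge0}$, write $\|\Delta\|=\sup_t\|\Delta_t\|$ and
$$\Phi_k=A_{s_{k-1}}\cdots A_{s_0},\qquad \Phi_k^\Delta=(A_{s_{k-1}}+\Delta_{k-1})\cdots(A_{s_0}+\Delta_0).$$

**Definition 3.** A policy is *mean-square stabilizing* if $\mathbb E\|\Phi_k\|^2\to0$ from every initial mode. It is *stabilizing with probability one* if $\Phi_k\to0$ almost surely from every initial mode.

By linearity, these properties are equivalent to the corresponding convergence of $x(k)$ for all $x(0)$ and all $s_0$.

**Definition 4.** Let $\varepsilon\in(0,1]$ and $\gamma\in\mathbb R$, and let $\Delta$ range over the deterministic sequences with $\|\Delta\|\le\varepsilon$. A policy has *mean-square margin* $(\varepsilon,\gamma)$ if, from every initial mode,
$$\limsup_k\frac1{2k}\ln\sup_\Delta\mathbb E\|\Phi_k^\Delta\|^2\le-\gamma .$$
It has *almost sure margin* $(\varepsilon,\gamma)$ if, from every initial mode and for each $\Delta$,
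$$\limsup_k\frac1k\ln\|\Phi_k^\Delta\|\le-\gamma\quad\text{almost surely.}$$

These perturbations are fixed in advance and cannot react to the modes. The policies that we construct satisfy a stronger form of robustness, expressed through
$$\Psi_k(\varepsilon)=\max_{\|\Delta\|\le\varepsilon}\|\Phi_k^\Delta\|.$$
Here the maximizing perturbation may depend on the entire mode sequence.

### C. Average Weights in MDPs

**Theorem 1** ([15, Chapter 9], [16]). *Consider a finite MDP with transition function $\hat T$ and state weights $w$, and the LP*
$$\begin{aligned}\underset{g,h}{\text{maximize}}\quad&\textstyle\sum_zg(z)\\ \text{subject to}\quad&g(z)\le\textstyle\sum_{\bar z}\hat T(z,\sigma,\bar z)g(\bar z),\\ &g(z)+h(z)\le w(z)+\textstyle\sum_{\bar z}\hat T(z,\sigma,\bar z)h(\bar z)\qquad\text{for all }z,\sigma.\end{aligned}\tag{2}$$
*The LP has an optimal solution, and its component $g^*(z)$ is the minimum over all policies of $\limsup_k\frac1k\mathbb E\sum_{t<k}w(z_t)$ from $z_0=z$. A single deterministic memoryless policy attains this minimum for all $z$. It can be read from an extreme optimal solution of the dual LP.*

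## III. Problem Formulation

We pose the two synthesis problems of [1] over all policies in Definition 2.

**Problem 1.** Given an MDP-JLS, compute a mean-square stabilizing policy whenever one exists.

**Problem 2.** Given an MDP-JLS, compute a policy that is stabilizing with probability one whenever one exists.

No procedure can in addition recognize every unstabilizable instance. To see this, let the matrices have integer entries and let the action select the next mode freely. Stabilizability in either sense then means that some product is zero, which is undecidable for $n=3$ [17]; compare [10]. We therefore seek a hierarchy of programs, together with a bound on the level that a given margin requires.

## IV. An Automaton of Lyapunov Functions

### A. Construction

We first round ellipsoids of bounded eccentricity.

**Lemma 1.** *Let $\kappa\ge1$ and $\delta\in(0,1]$. There is an explicit set $Q$ of positive definite matrices of norm one, with $I\in Q$ and*
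$$|Q|\le C_n\,\delta^{-d}(1+\ln\kappa)^{n-1}\kappa^m,\tag{3}$$
*that has the following property. For each $Y\succ0$ with condition number at most $\kappa^2$, there are $X\in Q$ and $w\in\mathbb R$ such that $Y\preceq e^{2w}X\preceq e^{2\delta}Y$.*

*Proof.* Apply Cholesky factorization, always pivoting on the largest remaining diagonal entry. This gives $Y=\Pi GD^2G'\Pi'$, where $\Pi$ is a permutation matrix, $G$ is unit lower triangular with $|G_{ij}|\le1$, and $D=\operatorname{diag}(\rho_i)$ with $\rho_1\ge\dots\ge\rho_n>0$. The numbers $\rho_1^2$ and $\rho_n^{-2}$ are diagonal entries of $Y$ and $Y^{-1}$, so $\rho_1/\rho_n\le\kappa$. Rescale $Y$ so that $\rho_1=1$.

Put $\vartheta=\delta/(4n)$. Round each $\rho_i$ up to an integer power $\tilde\rho_i$ of $e^{-\vartheta}$, and let $\tilde D=\operatorname{diag}(\tilde\rho_i)$. Then $1=\tilde\rho_1\ge\dots\ge\tilde\rho_n\ge1/\kappa$.

We round $G$ as in the size reduction of a lattice basis. For a strictly lower triangular $R$, the matrix $\tilde G=G(I+R)$ has entries
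$$\tilde G_{ij}=G_{ij}+\sum_{j<l<i}G_{il}R_{lj}+R_{ij},\qquad i>j.$$
In order of increasing $i$, choose $R_{ij}$ with $|R_{ij}|\le\vartheta\tilde\rho_i/\tilde\rho_j$ so that $\tilde G_{ij}$ is an integer multiple of $\vartheta\tilde\rho_i/\tilde\rho_j$. Then $|\tilde G_{ij}|\le2$, and
$$\tilde G\tilde D=GDB,\qquad B=D^{-1}\tilde D\,(I+\tilde D^{-1}R\tilde D).$$
The entries of $\tilde D^{-1}R\tilde D$ have modulus at most $\vartheta$. Hence the singular values of $B$ lie between $1-\delta/4$ and $e^\vartheta(1+\delta/4)$, and the ratio of these bounds is at most $e^\delta$. The matrix $\tilde Y=\Pi\tilde G\tilde D^2\tilde G'\Pi'$ therefore satisfies
$$Y\preceq(1-\delta/4)^{-2}\tilde Y\preceq e^{2\delta}Y.$$

Let $Q$ consist of the matrices $\tilde Y/\|\tilde Y\|$ for all triples $(\Pi,\tilde D,\tilde G)$ on the grids and within the bounds just described. There are $n!$ choices of $\Pi$ and at most $(1+\vartheta^{-1}\ln\kappa)^{n-1}$ choices of $\tilde D$. Given $\tilde D$, the entry $\tilde G_{ij}$ takes at most $5\tilde\rho_j/(\vartheta\tilde\rho_i)$ values. Finally,
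$$\prod_{j<i}\frac{\tilde\rho_j}{\tilde\rho_i}=\prod_{l=1}^{n-1}\Big(\frac{\tilde\rho_l}{\tilde\rho_{l+1}}\Big)^{l(n-l)}\le\kappa^m .$$
Multiplying these counts gives (3). ∎

Fix $\varepsilon,\delta\in(0,1]$ and set
$$\eta=\frac{\varepsilon\delta}{4n},\qquad\kappa=\frac{2L}{\eta},\qquad\bar\varepsilon=\eta\sqrt\delta .$$
Let $Q$ be the set in Lemma 1 and let $K=|Q|$. For $i\in S$ and $X\in Q$, the matrix $A_iXA_i'+\eta^2I$ has condition number at most $\kappa^2$. Lemma 1 thus supplies $f(i,X)\in Q$ and $w(i,X)\in\mathbb R$ with
$$A_iXA_i'+\eta^2I\ \preceq\ e^{2w(i,X)}f(i,X)\ \preceq\ e^{2\delta}\big(A_iXA_i'+\eta^2I\big).\tag{4}$$
The state and the accumulated weight of the automaton are
$$X_{k+1}=f(s_k,X_k),\qquad W_k=\sum_{t<k}w(s_t,X_t).$$
State $X$ carries the Lyapunov function $x'X^{-1}x$. By (4), one step multiplies the current Lyapunov value by at most $e^{2w}$.

The *product MDP* has states $z=(i,X)\in S\times Q$ and weights $w(z)$. Under action $\sigma$ it moves to $(j,f(i,X))$ with probability $T(i,\sigma,j)$. We denote its transition function by $\hat T$. Every policy of the MDP-JLS is a policy of the product. Conversely, a memoryless policy of the product, started with $X_0=I$, is a policy of the MDP-JLS with $K$ memory states.

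### B. A Noise Distribution That Prevents Cancellation

For a bounded random variable $Z\ge0$, let $\Gamma(Z)=\exp\mathbb E\ln Z$. The map $\Gamma$ is multiplicative, and
$$\Gamma\Big(\sum_jZ_j\Big)\ge\sum_j\Gamma(Z_j).\tag{5}$$
To obtain (5), discard the terms with $\Gamma(Z_j)=0$ and apply Jensen's inequality to the convex function $\ln\sum_je^{t_j}$.

**Lemma 2.** *For $\delta\in(0,1]$ there is a distribution on $[-1,1]$ with the following property. If $\xi_0,\dots,\xi_{k-1}$ are independent samples and $P=\sum_{J\subseteq\{0,\dots,k-1\}}c_J\prod_{t\in J}\xi_t$ has real coefficients, then*
$$\Gamma(P^2)\ge e^{-2\delta k}\sum_J\delta^{2|J|}c_J^2 .$$

*Proof.* Let $r=e^{-\delta}$. Draw $\zeta$ from the unit circle according to the Poisson kernel at the point $\mathrm ir$, and let $\xi=\operatorname{Re}\zeta$. For real $a,b$, the polynomial $p(\zeta)=a\zeta+b(\zeta^2+1)/2$ satisfies $|p(\zeta)|=|a+b\xi|$ on the circle. Since $\ln|p|$ is subharmonic,
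$$\Gamma\big((a+b\xi)^2\big)\ge|p(\mathrm ir)|^2=r^2(a^2+b^2\sinh^2\delta)\ge e^{-2\delta}(a^2+\delta^2b^2).$$
Now write $P=P_0+\xi_{k-1}P_1$, where $P_0$ and $P_1$ do not involve $\xi_{k-1}$. Integrating first over $\xi_{k-1}$ and then using (5) gives
$$\Gamma(P^2)\ge e^{-2\delta}\big(\Gamma(P_0^2)+\delta^2\Gamma(P_1^2)\big).$$
The claim follows by induction on $k$. ∎

### C. Accuracy of the Automaton

**Theorem 2.** *There is an i.i.d. sequence $\Delta$ of random matrices with $\|\Delta\|\le\varepsilon$, whose law depends only on $n,\varepsilon,\delta$, such that the following hold for every fixed mode sequence and every $k$.*

1. *If $X_0=I$, then*
$$\|\Phi_k\|\le e^{W_k}\qquad\text{and}\qquad\Psi_k(\bar\varepsilon)\le e^{W_k+\delta k/2}.\tag{6}$$
2. *For every $X_0\in Q$,*
$$W_k\le\mathbb E_\Delta\ln\|\Phi_k^\Delta\|+2\delta k+\ln(4n).\tag{7}$$

*Proof.* 1) Iterating (4) gives $\Phi_k\Phi_k'\preceq e^{2W_k}X_k$, and $\|X_k\|=1$. This proves the first bound. If $\|F\|\le\bar\varepsilon$ and $X\in Q$, then
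$$\begin{aligned}(A_i+F)X(A_i+F)'&\preceq(1+\delta)A_iXA_i'+(1+\delta^{-1})FXF'\\&\preceq(1+\delta)(A_iXA_i'+\eta^2I)\preceq e^{\delta+2w(i,X)}f(i,X).\end{aligned}$$
Iterating this inequality proves the second bound.

2) We bound $W_k$ from above, and the noisy product from below, by the same sum.

Write $\Phi_{k,t}=A_{s_{k-1}}\cdots A_{s_t}$, with $\Phi_{t,t}=I$. For $J=\{t_1<\dots<t_j\}\subseteq\{0,\dots,k-1\}$, put $t_0=-1$, $t_{j+1}=k$ and $B_{J,l}=\Phi_{t_{l+1},t_l+1}$ for $0\le l\le j$. These are the blocks that remain when the factors at the times in $J$ are deleted. Define
$$\Theta_k=\sum_J\eta^{2|J|}\prod_{l=0}^{|J|}\|B_{J,l}\|^2 .$$

Let $b_t=e^{2W_t-2\delta t}$. The right inequality in (4) gives
$$b_{t+1}X_{t+1}\preceq A_{s_t}(b_tX_t)A_{s_t}'+\eta^2b_tI.$$
Unrolling this recursion and taking norms, we get
$$b_k\le\|\Phi_{k,0}\|^2+\eta^2\sum_{t<k}b_t\|\Phi_{k,t+1}\|^2 .$$
Grouping the sets $J$ by their largest element shows that $\Theta_k$ satisfies the same recursion with equality. Since $b_0=\Theta_0=1$,
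$$e^{2W_k-2\delta k}\le\Theta_k.\tag{8}$$

Now let $\Delta_t=\varepsilon\xi_tu_tv_t'$. Here the $\xi_t$ are as in Lemma 2, the vectors $u_t,v_t$ ($t\ge-1$) are uniform on the unit sphere, and all are independent. The scalar $P=v_k'\Phi_k^\Delta u_{-1}$ satisfies $|P|\le\|\Phi_k^\Delta\|$. Given the vectors, it has the form in Lemma 2 with
$$c_J=\varepsilon^{|J|}\prod_{l=0}^{|J|}v_{t_{l+1}}'B_{J,l}\,u_{t_l}.$$

To estimate these coefficients, write a uniform unit vector as $u=g/\|g\|$ with $g$ standard Gaussian. We have $\mathbb E\ln|g_1|=-0.635\ldots>-\ln2$ and $\mathbb E\ln\|g\|\le\frac12\ln n$. Hence $\Gamma(|y'u|)\ge\|y\|/(2\sqrt n)$ for every fixed vector $y$. If $y$ is a leading right singular vector of a matrix $B$, then $\|Bu\|\ge\|B\|\,|y'u|$. Using the estimate once for $v$ and once for $u$ gives $\Gamma(|v'Bu|)\ge\|B\|/(4n)$ for independent $u,v$.

Apply Lemma 2 conditionally on the vectors, and then apply (5). Since $\eta=\varepsilon\delta/(4n)$, we obtain
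$$\Gamma(P^2)\ge e^{-2\delta k}\sum_J\delta^{2|J|}\Gamma(c_J^2)\ge e^{-2\delta k}(4n)^{-2}\,\Theta_k .$$
Together with (8), this proves (7). ∎

The noise law does not depend on the mode sequence. We can therefore integrate (7) under any policy, with $\Delta$ independent of the modes.

## V. Policy Synthesis for Mean-Square Stability

Let $b(z)=1$ if $z\in S\times\{I\}$ and $b(z)=0$ otherwise. Consider the linear feasibility problem
$$y\ge0,\qquad\sum_\sigma y(\bar z,\sigma)\ \ge\ b(\bar z)+\sum_{z,\sigma}e^{2w(z)+2\delta}\,\hat T(z,\sigma,\bar z)\,y(z,\sigma)\quad\text{for all }\bar z.\tag{9}$$

**Theorem 3.** *The following hold for every MDP-JLS.*

1. *Let $y$ solve (9). In state $z$, choose $\sigma$ with probability proportional to $y(z,\sigma)$, and choose arbitrarily if all these numbers vanish. This policy has $K$ memory states and satisfies $\mathbb E\,\Psi_k(\bar\varepsilon)^2=O(e^{-\delta k})$ from every initial mode.*
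2. *If some policy has mean-square margin $(\varepsilon,\gamma)$ with $\gamma>3\delta$, then (9) is feasible.*
3. *A mean-square stabilizing policy exists if and only if (9) is feasible for some $\varepsilon,\delta$. In that case (9) is feasible for all sufficiently small $\varepsilon,\delta$.*

*Proof.* Let $\Lambda_k=e^{2W_k+2\delta k}$, and let $\mathbb E_i$ denote expectation from $z_0=(i,I)$.

1) Call the policy $\pi$. Define the row vector $\bar y(z)=\sum_\sigma y(z,\sigma)$ and the nonnegative matrix
$$M(z,\bar z)=e^{2w(z)+2\delta}\sum_\sigma\pi(z,\sigma)\hat T(z,\sigma,\bar z).$$
Then (9) reads $\bar y\ge b+\bar yM$, so $\bar y\ge\sum_kbM^k$. Since $bM^k\mathbf 1=\sum_i\mathbb E_i\Lambda_k$, the expectations $\mathbb E_i\Lambda_k$ are bounded. By (6), $\Psi_k(\bar\varepsilon)^2\le e^{-\delta k}\Lambda_k$.

2) Under the given policy, (7), Jensen's inequality and Fubini's theorem yield
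$$\mathbb E_i\Lambda_k\le16n^2e^{6\delta k}\sup_{\|\Delta\|\le\varepsilon}\mathbb E_i\|\Phi_k^\Delta\|^2 .$$
The right side is summable because $\gamma>3\delta$. Hence
$$y(z,\sigma)=\sum_i\sum_{k\ge0}\mathbb E_i\big[\Lambda_k\mathbf 1\{z_k=z,\ \sigma_k=\sigma\}\big]$$
is finite. Separating the term $k=0$ and conditioning the other terms on the previous step shows that $y$ satisfies (9) with equality.

3) Feasibility implies stabilizability by part 1. Conversely, take a stabilizing policy and an integer $H$ with $\mathbb E_i\|\Phi_H\|^2\le1/16$ for all $i$. Restart the policy every $H$ steps. Choose $\varepsilon_0\in(0,1]$ with $(L+\varepsilon_0)^H-L^H\le1/4$. Expanding the perturbed product gives $\Psi_H(\varepsilon_0)\le\|\Phi_H\|+1/4$, so $\mathbb E_i\Psi_H(\varepsilon_0)^2\le1/4$. Conditioning block by block gives
$$\mathbb E_i\Psi_k(\varepsilon_0)^2\le(L+1)^{2H}4^{-\lfloor k/H\rfloor}.$$
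The restarted policy thus has margin $(\varepsilon,(\ln2)/H)$ for all $\varepsilon\le\varepsilon_0$, and part 2 applies. ∎

## VI. Policy Synthesis for Stability with Probability One

### A. Stabilizability Implies a Margin

Under a general policy, convergence may be arbitrarily slow, and rare trajectories may grow very large first. We control both effects with a stopping time.

**Lemma 3.** *Suppose that from each initial mode $i$, some policy $\pi_i$ makes $\Phi_k\to0$ with positive probability. Then there are $\varepsilon_0\in(0,1]$, $\gamma_0>0$ and a policy under which $\limsup_k\frac1k\ln\Psi_k(\varepsilon_0)\le-\gamma_0$ almost surely from every initial mode.*

*Proof.* Convergent sequences are bounded. So there are $p>0$ and $R\ge1$ such that, for every $i$, the event $\{\Phi_k\to0,\ \sup_k\|\Phi_k\|\le R\}$ has probability at least $2p$ under $\pi_i$. Choose $\beta\in(0,1/2]$ with
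$$p\ln(2\beta)+\ln(LR+1)\le-1 .$$
Let $\tau$ be the first time $k\ge1$ at which $\|\Phi_k\|\le\beta$, or $\|\Phi_k\|>R$, or $k=H$. Take $H$ so large that $\|\Phi_\tau\|\le\beta$ with probability at least $p$ for every $i$. We always have $\|\Phi_\tau\|\le LR$. Therefore $\zeta=\ln(\|\Phi_\tau\|+\beta)$ is bounded and $\mathbb E\zeta\le-1$.

Choose $\varepsilon_0\in(0,1]$ with $(L+\varepsilon_0)^H-L^H\le\beta$, so that $\ln\Psi_\tau(\varepsilon_0)\le\zeta$. At time $\tau$, start a new block with the policy $\pi_{s_\tau}$ and the product reset to $I$, and continue in this way.

The block variables $\zeta_1,\zeta_2,\dots$ are uniformly bounded and have conditional means at most $-1$. The strong law for martingale differences gives $\limsup_r\frac1r\sum_{l\le r}\zeta_l\le-1$ almost surely. At least $\lfloor k/H\rfloor$ blocks are complete at time $k$, and the unfinished block adds at most $H\ln(L+1)$ to $\ln\Psi_k(\varepsilon_0)$. The claim holds with $\gamma_0=1/H$. ∎

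### B. A Necessary and Sufficient Condition

Solve the LP (2) for the product MDP. It has $2NK$ variables and $2NK|\Sigma|$ constraints. Set
$$\lambda(\varepsilon,\delta)=\max_zg^*(z),$$
and let $\pi_{\varepsilon,\delta}$ be the optimal policy of Theorem 1, started with $X_0=I$. This policy is deterministic and has $K$ memory states.

Let $\lambda^*\in[-\infty,\infty)$ be the optimal growth rate. That is, $\lambda^*$ is the infimum of all $a$ for which some policy achieves $\limsup_k\frac1k\ln\|\Phi_k\|\le a$ almost surely from every initial mode.

**Theorem 4.** *The following hold for every MDP-JLS.*

1. *Under $\pi_{\varepsilon,\delta}$, almost surely from every initial mode,*
$$\limsup_k\tfrac1k\ln\|\Phi_k\|\le\lambda(\varepsilon,\delta),\qquad\limsup_k\tfrac1k\ln\Psi_k(\bar\varepsilon)\le\lambda(\varepsilon,\delta)+\delta/2 .$$
2. *If some policy has almost sure margin $(\varepsilon,\gamma)$, then $\lambda(\varepsilon,\delta)\le-\gamma+2\delta$.*
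3. *A policy that is stabilizing with probability one exists if and only if $\lambda(\varepsilon,\delta)<0$ for some $\varepsilon,\delta$. In that case the inequality holds for all sufficiently small $\varepsilon,\delta$.*
4. *$\lambda(\varepsilon,\delta)\to\lambda^*$ as $(\varepsilon,\delta)\to(0,0)$.*

*Proof.* 1) The policy induces a finite Markov chain on $S\times Q$, which almost surely enters a recurrent class. By the ergodic theorem, $W_k/k$ converges to the stationary mean of $w$ on that class. This mean equals $g^*(z)$ for each $z$ in the class, so it is at most $\lambda(\varepsilon,\delta)$. Now apply (6).

2) Run the given policy from any state $z$ of the product, and draw the noise of Theorem 2 independently. By Fubini's theorem, $\limsup_k\frac1k\ln\|\Phi_k^\Delta\|\le-\gamma$ almost surely for the joint law. These variables are bounded above by $\ln(L+1)$, so the reverse Fatou lemma gives
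$$\limsup_k\tfrac1k\,\mathbb E\,\mathbb E_\Delta\ln\|\Phi_k^\Delta\|\le-\gamma .$$
By (7), $\limsup_k\mathbb EW_k/k\le-\gamma+2\delta$. Theorem 1 then gives $g^*(z)\le-\gamma+2\delta$.

3) Sufficiency follows from part 1. Conversely, Lemma 3 and part 2 give $\lambda(\varepsilon,\delta)<0$ whenever $\varepsilon\le\varepsilon_0$ and $\delta<\gamma_0/2$.

4) Part 1 shows that $\lambda(\varepsilon,\delta)\ge\lambda^*$. For $a>\lambda^*$, the system with matrices $e^{-a}A_i$ is stabilizable with probability one. Apply Lemma 3 to that system and undo the scaling. The resulting policy has almost sure margin $(\varepsilon,-a)$ for the original system, for all small $\varepsilon$. Part 2 gives $\lambda(\varepsilon,\delta)\le a+2\delta$. ∎

To test a given memoryless policy, regard the induced chain as an MDP with one action. Part 3 then says that the policy is stabilizing with probability one if and only if, for some $\varepsilon,\delta$,
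$$\sum_zp^\infty(z)\,w(z)<0\quad\text{for every stationary distribution }p^\infty\text{ of the product chain.}$$
Condition (1) has the same form for an automaton that remembers only the previous mode. In mode $s$, its weight is $\frac12\ln(1-\alpha_s)$, plus $\frac12\ln\mu_s$ if a jump has just occurred.

**Corollary 1.** *Let $\varepsilon,\gamma\in(0,1]$, and suppose that some policy has mean-square or almost sure margin $(\varepsilon,\gamma)$. With $\delta=\gamma/4$, the corresponding program (9) or (2) returns a policy that is stabilizing in the same sense and has*
$$K\le C_n\,\gamma^{-(d+m)}\Big(\frac L\varepsilon\Big)^{m}\Big(\ln\frac{2L}{\varepsilon\gamma}\Big)^{n-1}\tag{10}$$
*memory states. The program has $O(NK|\Sigma|)$ variables and constraints. The policy remains stabilizing under all perturbations of norm at most $\varepsilon\gamma^{3/2}/(32n)$, even those that depend on the whole mode sequence.*

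*Proof.* Use parts 1 and 2 of Theorem 3 or Theorem 4, and substitute $\kappa=32nL/(\varepsilon\gamma)$ in (3). ∎

### C. Minimizing an Average Cost

As in [1, Theorems 6 and 7], let $c:S\to\mathbb R$ be a cost. Let $J^*$ be the infimum of $\liminf_k\frac1k\mathbb E\sum_{t<k}c(s_t)$, with $s_0=\hat s$, over all policies that are stabilizing with probability one. In this subsection the MDP is *communicating*: each mode can be reached from each other mode under some policy.

We enlarge the product MDP by letting the policy choose the next memory state. In state $z=(i,X)$, the action $a=(\sigma,Y)$ leads to $(j,Y)$ with probability $T(i,\sigma,j)$. Its weight is $w(z,a)=w(z)$ if $Y=f(z)$, and $w(z,a)=\ln L+\frac12\ln\|Y^{-1}\|$ otherwise. In both cases $A_iXA_i'\preceq e^{2w(z,a)}Y$, so $\|\Phi_k\|\le e^{W_k}$ still holds when $X_0=I$.

Let $\mathcal Y$ be the polytope of probability vectors $y(z,a)$ that satisfy
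$$\sum_ay(\bar z,a)=\sum_{z,a}\hat T(z,a,\bar z)y(z,a)\quad\text{for all }\bar z.$$
Write $\langle c,y\rangle$ and $\langle w,y\rangle$ for the mean cost and the mean weight, and consider the LP
$$J(\varepsilon,\delta)=\min\{\langle c,y\rangle:\ y\in\mathcal Y,\ \langle w,y\rangle\le-\delta\}.\tag{11}$$

**Theorem 5.** *Let the MDP be communicating. If (11) is feasible, then for every $\theta>0$ it yields a policy with $K$ memory states that is stabilizing with probability one and has average cost at most $J(\varepsilon,\delta)+\theta$. If the system is stabilizable with probability one, then (11) is feasible for all sufficiently small $\varepsilon,\delta$, and $J(\varepsilon,\delta)\to J^*$ as $(\varepsilon,\delta)\to(0,0)$.*

*Proof.* Uniformly random actions make the enlarged product irreducible, so $\mathcal Y$ contains a strictly positive vector. Mix a small amount of it into an optimal solution. This gives $y>0$ with $\langle w,y\rangle<0$ and $\langle c,y\rangle\le J(\varepsilon,\delta)+\theta$. The policy proportional to $y(z,\cdot)$ induces an irreducible chain with stationary frequencies $y$. The ergodic theorem proves the first claim, and hence $J(\varepsilon,\delta)\ge J^*$.

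For the converse, take $\gamma_0$ from Lemma 3 and fix $\theta\in(0,\gamma_0/2]$. Let $\pi$ be a stabilizing policy with cost less than $J^*+\theta$. Define a new policy that, starting from $\hat s$, repeats the following cycle: run $\pi$ for $H$ steps, and then take uniformly random actions until the mode is $\hat s$. The expected return time is at most a constant $t_0$ independent of $H$.

If $(L+\varepsilon)^H-L^H\le1$, the renewal reward theorem gives
$$\limsup_k\tfrac1k\ln\Psi_k(\varepsilon)\le\frac{\mathbb E\ln(1+\|\Phi_H\|)+t_0\ln(L+1)}{H}\quad\text{almost surely.}$$
The right side tends to zero as $H\to\infty$, by bounded convergence. The average cost of the new policy is $\big(\mathbb E\sum_{t<H}c(s_t)+O(1)\big)/(H+O(1))$. Fix $H$ so that the first bound is at most $\theta$ and the cost is at most $J^*+2\theta$. Then take $\varepsilon\le\varepsilon_0$ small enough for this $H$.

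Run this policy in the product with $Y=f(z)$. Any limit point $y^1$ of its expected state-action frequencies lies in $\mathcal Y$, since the balance equations hold up to $1/k$ at horizon $k$. By (7) and the reverse Fatou lemma, $\langle w,y^1\rangle\le\theta+2\delta$. Also $\langle c,y^1\rangle\le J^*+2\theta$. In the same way, the policy of Lemma 3 gives $y^0\in\mathcal Y$ with $\langle w,y^0\rangle\le-\gamma_0+2\delta$.

Put $t=2\theta/\gamma_0$ and $y=(1-t)y^1+ty^0$. For $\delta\le\theta/3$,
$$\langle w,y\rangle\le-\theta+2\delta\le-\delta,\qquad\langle c,y\rangle\le J^*+2\theta+\frac{4\theta}{\gamma_0}\max_i|c(i)| .$$
Since $\theta$ can be arbitrarily small, the proof is complete. ∎

## VII. An Example That Requires Large Memory

We now show that the exponent $m$ in (10) is forced by the problem itself. The construction resembles the index problem of one-way communication complexity. Chance writes a matrix into the dynamics, the policy tries to erase it from memory, and a random entry of the residue is amplified.

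**Theorem 6.** *Let $n\ge2$. For every sufficiently small $\varepsilon>0$ there is an MDP-JLS of dimension $n$ with two actions, at most $C_n\ln(1/\varepsilon)$ modes, Schur stable matrices and $L=2$, for which the following hold.*

1. *Some policy has margin $(\varepsilon,\ c_n/\ln(1/\varepsilon))$ in both senses.*
2. *Every finite-memory policy that is stabilizing in either sense, randomized or not, has at least $c_n\big(\varepsilon\ln(1/\varepsilon)\big)^{-m}$ memory states.*

*Proof.* Let $a=\lfloor n/2\rfloor$ and $b=n-a$, so that $ab=m$. Write $x=(u,v)\in\mathbb R^a\times\mathbb R^b$. For $Z\in\mathbb R^{b\times a}$, let $U(Z)$ be the shear $(u,v)\mapsto(u,v+Zu)$. Let $F$ be the nilpotent map $(u,v)\mapsto(0,\iota u)$, where $\iota:\mathbb R^a\to\mathbb R^b$ is the coordinate embedding. Then $F'F=\operatorname{diag}(I_a,0)$.

Fix an odd integer $\ell\ge1$. The modes form layers arranged in a cycle, and each step advances by one layer. Each mode matrix is a scalar gain times a base matrix. In order, the layers are as follows.

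- *Start.* There is one mode, with base matrix $\operatorname{diag}(I_a,0)$ and gain $1/2$.
- *Write.* There is one layer for each triple $(p,r,j)$ with $1\le p\le b$, $1\le r\le a$ and $1\le j\le\ell$. Its two modes have base matrices $I$ and $U(2^{-j}e_pe_r')$ and gain $1/2$. A fair coin selects the mode.
- *Hub.* There is one mode, with base matrix $I$ and gain $1/2$.
- *Erase.* There is again one layer for each triple. Its two modes have base matrices $I$ and $U(-2^{-j}e_pe_r')$ and gain $1/2$. The preceding action selects the mode.
- *Test.* There is one layer with $m$ modes $(p,r)$, selected uniformly at random. The base matrix is $(u,v)\mapsto\big(\frac14(2^{-\ell-1}u+v_pe_r),\,0\big)$ and the gain is $1$.
- *Amplify.* There are $2m\ell+\ell+3$ layers, an even number, each with one mode. The base matrices are $F,F',F,F',\dots$ and the gain is $2$.

All mode matrices are Schur stable, and $L=2$. A cycle has length $\tau=(4m+1)\ell+6$, and its gains multiply to $2^{\ell+1}$.

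Let the base matrices of the write layers multiply to $U(Z)$ and those of the erase layers to $U(-\hat Z)$. Then $Z$ is uniform on $2^{m\ell}$ values, and $D=2^\ell(Z-\hat Z)$ is an integer matrix. The product over one cycle is $\operatorname{diag}(M,0)$, where
$$M=\tfrac14\big(I_a+2e_re_p'D\big),\qquad\det M=4^{-a}(1+2D_{pr}).\tag{12}$$

*A policy with a margin.* Consider the policy that stores $Z$ and plays $\hat Z=Z$. Its cycle product has norm $1/4$.

Any product of consecutive base matrices within a cycle has norm at most $1+\sqrt m\le n$. Indeed, its shears combine into one shear whose off-diagonal entries lie in $[-1,1]$, and its other factors have norm at most one. A perturbation of norm $\varepsilon$ changes a base matrix by at most $2\varepsilon$. By expanding the product, we see that it changes the cycle product by at most
$$2^{\ell+1}n\big((1+2n\varepsilon)^\tau-1\big)\le2^{\ell+3}n^2\tau\varepsilon\le\tfrac14,\qquad\text{provided that}\quad\varepsilon\le\varepsilon_\ell:=\frac{2^{-\ell-5}}{n^2\tau}.$$
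Every complete perturbed cycle then has norm at most $1/2$. So the policy has margin $(\varepsilon,(\ln2)/\tau)$ in both senses.

*Policies with small memory.* Take a policy with $K$ memory states, begin in the start mode, and condition on the entire past at the beginning of a cycle. The hub is a single mode. Hence, given everything up to the hub, the law $\nu_q$ of $\hat Z$ depends only on the memory state $q$ there. It follows that
$$\mathbb P(Z=z,\ \hat Z=\hat z)\le2^{-m\ell}\sum_q\nu_q(\hat z).$$
Since $\sum_{t\in\mathbb Z}(1+2t)^{-2}<4$, summing first over $z$ gives
$$\mathbb E\prod_{p,r}(1+2D_{pr})^{-2}\le K\,2^{-m(\ell-2)}.$$
The test pair is uniform and independent of $D$. Jensen's inequality and (12) therefore give
$$\mathbb E\ln|\det M|\ge-2a\ln2+\frac{\ell-2}{2}\ln2-\frac{\ln K}{2m}.$$
If $K\le2^{m(\ell-4a-3)}$, this conditional mean is at least $\frac12\ln2$ in every cycle.

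The variables $\ln|\det M|$ are bounded, because $1+2D_{pr}$ is a bounded odd integer. By the strong law for martingale differences, the determinant of the product of the matrices $M$ tends to infinity in modulus almost surely. Thus $\|\Phi_{k\tau}\|\to\infty$ almost surely, and $\mathbb E\|\Phi_{k\tau}\|^2\to\infty$ by Fatou's lemma. A stabilizing policy therefore needs $K>2^{m(\ell-4a-3)}$.

*Choice of $\ell$.* Given a small $\varepsilon$, take the largest odd $\ell$ with $\varepsilon_\ell\ge\varepsilon$. Then $\ell\le\log_2(1/\varepsilon)$, so $\tau$ and the number of modes are at most $C_n\ln(1/\varepsilon)$. The inequality $\varepsilon>\varepsilon_{\ell+2}$ gives $2^\ell\ge c_n/(\varepsilon\ln(1/\varepsilon))$. Both claims follow. ∎

For these systems, Corollary 1 produces a policy with at most $C_n\varepsilon^{-m}(\ln(1/\varepsilon))^{d+m+n-1}$ memory states. The two bounds agree up to a power of $\ln(1/\varepsilon)$. In particular, no bound that is polynomial in $1/\gamma$ can have an exponent of $1/\varepsilon$ smaller than $\lfloor n^2/4\rfloor$.

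## VIII. Conclusion

For policies that may remember past modes, stabilizability of an MDP-JLS from every initial mode is characterized exactly by a hierarchy of linear programs, in both the mean-square and the almost sure sense. In fixed dimension, a stability margin bounds the required program size polynomially, and the memory of the resulting policy has the optimal exponent $\lfloor n^2/4\rfloor$ in the perturbation size.

The programs grow rapidly with $n$, so the cheaper sufficient conditions of [1] remain the natural first attempt in high dimension. We have not optimized the dependence on the decay rate $\gamma$, and we have assumed that the transition probabilities are known. Theorem 2 holds along each individual mode sequence, which makes it a possible starting point for the case of uncertain probabilities.
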